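# On the Number of Selfish Transmitters Needed to Imitate an Infinite Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that selfish transmitters share a collision channel and that a fully-mixed Nash equilibrium exists at every network size. The limiting number of packet arrivals is then known to lie within any variational distance $\epsilon$ of a Poisson variable plus finitely many Bernoulli variables. This paper asks how many Bernoulli variables are needed, and how many transmitters a finite network needs to produce the same traffic to within $\epsilon$. For collision costs $c+Ai^{-\alpha}$ with $\alpha>1$, the first number has exact order $L^{1+2/\alpha}$, where $L=\log(1/\epsilon)/\log\log(1/\epsilon)$. If the limit has a nonzero Poisson part, the second has exact order $L^{(2\alpha-1)(1+2/\alpha)}$, against $1/\epsilon$ for identical costs. Both are instances of formulas for regularly decreasing costs. Among all cost sequences with a given infimum for which these equilibria exist, the largest number of Bernoulli variables needed is asymptotic to an explicit constant times $\epsilon^{-1/2}$.

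## I. Introduction

Inaltekin, Chiang, Poor and Wicker [1] studied a growing network of selfish transmitters with different collision costs. They showed that its limiting traffic can be approximated to any accuracy by a Poisson variable plus $K$ Bernoulli variables, for some finite $K$. The Bernoulli terms stand for transmitters that are modeled individually, and the Poisson term stands for everyone else.

We ask how small $K$ can be. We also ask for the smallest finite network whose equilibrium traffic imitates the limit, with no Poisson term allowed. For power-law costs both answers are polylogarithmic in $1/\epsilon$. The reason is that small adjustments to the more active transmitters can absorb all the others, including the whole Poisson part. As a consequence, a receiver that counts arrivals can certify far fewer transmitters in such a network than in a homogeneous one.

### A. Game Definition

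**Definition 1** ([1], [2]). *In the game $G(n,\mathbf c)$, each of $n\ge2$ nodes either transmits or backs off. Backing off pays $0$. A transmission by node $i$ pays $1$ if no other node transmits, and $-c_i<0$ otherwise.*

We write $S_n$ for the number of nodes that transmit.

### B. A Note on Notation

The variational distance is $d_V(\mu,\nu)=\sum_k|\mu(k)-\nu(k)|$. For a power series $f=\sum f_jw^j$, put $\|f\|_D=\sum|f_j|D^j$. This norm is submultiplicative. With $\hat\mu$ denoting the probability generating function, $d_V(\mu,\nu)=\|\hat\mu-\hat\nu\|_1$.

Let $\lambda\ge0$, and let $\mathbf t=(t_i)$ be a finite or summable sequence of nonnegative numbers. We write $\mu=PB(\lambda,\mathbf t)$ for the law of the independent sum $Po(\lambda)+\sum_i Bern\big(t_i/(1+t_i)\big)$, so that
$$\hat\mu(w)=e^{\lambda(w-1)}\prod_i\frac{1+t_iw}{1+t_i}.$$
We call the $t_i$ the *odds* of $\mu$. For a real polynomial $\phi$ with $\phi(0)=0$, set
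$$\Lambda_\mu\phi=\lambda\phi'(0)+\sum_i\phi(t_i).$$
Taking $\phi(t)=t^j$ defines the *power sums* $s_j(\mu)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, which in Section II may depend on the cost sequence.

### C. Fully-Mixed Equilibria of $G(n,\mathbf c)$

Put $a_i=c_i/(1+c_i)$. A vector of transmission probabilities $\mathbf p\in(0,1)^n$ is a fully-mixed Nash equilibrium (FMNE) exactly when every node is indifferent, that is, when $\prod_{j\ne i}(1-p_j)=a_i$ for all $i$. The solution [2] is
$$1-p_i=\frac{\gamma_n}{a_i},\qquad \gamma_n=\Big(\prod_{j\le n}a_j\Big)^{1/(n-1)}.\tag{1}$$
Hence an FMNE exists if and only if $\gamma_n<\min_{i\le n}a_i$. Conversely, the indifference equations show that every vector in $(0,1)^n$ is the FMNE for some choice of costs.

We call a sequence $c_1,c_2,\dots$ *admissible* if, for each $n\ge2$, its first $n$ terms give a game with an FMNE. This is the standing assumption of [1].

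### D. Review: The Limiting Distribution

We need the limit studied in [1] in explicit form.

**Proposition 1.** *For an admissible sequence, $c=\inf_ic_i$ is positive. Put*
$$b=\log\Big(1+\frac1c\Big),\qquad t_i=\frac{c_i-c}{c(1+c_i)},\qquad \lambda=b-\sum_i\log(1+t_i).$$
*Then $\lambda\ge0$, and at the FMNE the law of $S_n$ converges in $d_V$ to $\mu=PB(\lambda,\mathbf t)$, which has $\mu(0)=e^{-b}$. Every $PB(\lambda,\mathbf t)$ with $\lambda>0$ arises in this way.*

*Proof.* With $a=\min_{i\le n}a_i$, the existence condition reads $\prod_{j\le n}(a_j/a)<1/a$. The first two factors give $a>a_1a_2$, so $c>0$. Since $1+t_i=a_ie^b$, letting $n\to\infty$ gives $\lambda\ge0$.

Put $\lambda_n=b-\sum_{i\le n}\log(1+t_i)$. Then $\gamma_n=e^{-b-\lambda_n/(n-1)}$. By (1), the action of node $i$ is distributed as the maximum of independent $Bern(t_i/(1+t_i))$ and $Bern(1-e^{-\lambda_n/(n-1)})$ variables. The probability that both equal $1$ for some $i$ is $O(1/n)$. The sum of the variables of the second kind tends to $Po(\lambda)$, which proves convergence.

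For the converse, pad $\mathbf t$ with zeros if it is finite. Put $b=\lambda+\sum\log(1+t_i)$ and $a_i=(1+t_i)e^{-b}<1$. Then $\gamma_n<e^{-b}=\inf a_i$ for all $n$. ∎

**Definition 2.** *Let $\mu$ be this limit.*

- *$K(\epsilon)$ is the least $K$ such that some independent sum of a Poisson variable and $K$ Bernoulli variables is within distance $\epsilon$ of $\mu$.*
- *$N(\epsilon)$ is the least $n$ such that the arrival law at some Nash equilibrium of some game $G(n,\mathbf c')$ is within distance $\epsilon$ of $\mu$.*

Thus $K(\epsilon)$ is the least $K$ for which [1, Theorem 2] holds, and $K(\epsilon)\le N(\epsilon)$. When $\epsilon<e^{-b}$, every approximating law gives positive mass to $0$, and so has the form $PB(\lambda',\mathbf y)$.

### E. Related Work

The game was analyzed in [1], [2] and extended to multipacket reception in [3]. The proof in [1] keeps the leading Bernoulli terms unchanged and applies Le Cam's inequality [4] to the rest. This gives $K(\epsilon)=O(1/\epsilon)$.

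That matching power sums makes Bernoulli sums close is known from Roos [5] and from Daskalakis and Papadimitriou [6]. Diakonikolas, Kane and Stewart [7] showed that every Bernoulli sum is within $\epsilon$ of one with $O(\log(1/\epsilon))$ *distinct* parameters. Those parameters may be repeated many times, whereas we count every summand.

Matching power sums with few summands is a problem of equal-weight quadrature. Bernstein showed in 1937 that the uniform weight requires of order $J^2$ nodes for degree $J$. Gilboa and Peled [9], using a method of Kane [8], found the order for all doubling weights. These theorems concern finite measures with densities. Our measure $\sum_i\delta_{t_i}$ is atomic and has infinite mass, and each node must have weight one.

We borrow two ideas from this literature. Fejér kernels serve as test polynomials, as in [9]. A gradient flow is combined with Brouwer degree, as in the work of Bondarenko, Radchenko and Viazovska [10]. We know of no earlier determination of the order of $K(\epsilon)$ or $N(\epsilon)$ for limits with infinitely many Bernoulli terms.

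## II. Behavior of $K(\epsilon)$ and $N(\epsilon)$ for Regular Costs

An example shows how much the obvious approximations lose. Throughout, $L=\log(1/\epsilon)/\log\log(1/\epsilon)$.

**Example.** First let $c_i=1$ for all $i$, so that $\mu=Po(\log2)$. By Lemma 1 below, an $n$-node imitation $\nu$ has $s_1(\nu)=\log2+O(\epsilon)$ and $s_2(\nu)=O(\epsilon)$. The Cauchy–Schwarz inequality gives $n\ge s_1(\nu)^2/s_2(\nu)\gtrsim1/\epsilon$. The network's own FMNE attains this order, so $N(\epsilon)\asymp1/\epsilon$.

Now let $c_i=1+i^{-2}$. Then $t_i=1/(2i^2+1)$ and $\sum t_i<\log2$, so the sequence is admissible with $\lambda>0$. Keeping the first $K$ Bernoulli terms unchanged leaves an error of order $K^{-3}$ in $s_2$, so that method needs $K\gtrsim\epsilon^{-1/3}$. The network itself needs $n\gtrsim1/\epsilon$ nodes to come within $\epsilon$ of its limit, because $\mathbb P\{S_n=0\}=\gamma_n$. In contrast, Theorem 1 will give
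$$K(\epsilon)\asymp L^2,\qquad N(\epsilon)\asymp L^6.$$

The theorem covers the following class of costs.

**Definition 3.** *An admissible sequence is regular with index $\alpha\in(1,\infty]$ if it is strictly decreasing and*
$$\log\frac{c_i-c}{c_{i+1}-c}\sim d_i,$$
*where $d_i$ is nonincreasing with limit $0$, and $id_i$ is nondecreasing with limit $\alpha$.*

For small $A>0$, examples are $c_i=c+Ai^{-\alpha}$ with $\alpha>1$, and $c_i=c+A\exp(-i^\beta)$ with $0<\beta<1$. We write
$$M(x)=\#\{i:t_i\ge x\},\qquad \Sigma(x)=\sum_{i:\,t_i<x}t_i.$$

Four lemmas prepare the proof. The first translates between distances and power sums.

**Lemma 1.** *Let $\mu=PB(\lambda,\mathbf t)$, $\nu=PB(\lambda',\mathbf y)$, $\mu(0)=e^{-b}$ and $\Delta_j=s_j(\nu)-s_j(\mu)$.*

*(a) There are $D\ge1$ and $\epsilon_0>0$, depending only on $b$, such that $d_V(\mu,\nu)\le\epsilon\le\epsilon_0$ implies $|\Delta_j|\le D^j\epsilon$ for all $j$. Consequently $|\Lambda_\nu\phi-\Lambda_\mu\phi|\le\epsilon\|\phi\|_D$.*

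*(b) Suppose that, after common odds are cancelled, all remaining odds are at most $1/2$. Then $\hat\nu=\hat\mu e^H$, where*
$$H(w)=\sum_{j\ge1}(-1)^{j-1}\frac{\Delta_j}{j}(w^j-1).$$
*In particular, $d_V(\mu,\nu)\le e^{\|H\|_1}-1$.*

*Proof.* (a) Put $F=\hat\mu/\mu(0)$ and $G=\hat\nu/\nu(0)$. For small $\epsilon$ we have $\|F-G\|_1=O(\epsilon)$. On the disc $|w|\le e^{-b}/2$ we have $|F(w)-1|\le|w|e^b\le1/2$, so $\log(G/F)=O(\epsilon)$ there. The Taylor coefficients of $\log(G/F)$ are $(-1)^{j-1}\Delta_j/j$, and Cauchy's estimate gives the claim.

(b) Expand the logarithm of each uncancelled factor of $\hat\nu/\hat\mu$. ∎

The second lemma says when moving a set of points can absorb a prescribed error. Its proof adapts the argument of [10].

**Lemma 2.** *Let $V$ be the space of real polynomials of degree at most $J$ that vanish at $0$. Let $\ell$ be a linear functional on $V$, and let $y_1,\dots,y_k\in(0,\bar y)$. Suppose that for each nonzero $\phi\in V$ there is a closed interval $I\subset(0,\bar y)$, containing no zero of $\phi'$, such that*
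$$\sum_{i:\,y_i\in I}\Big(\max_I\phi-\phi(y_i)\Big)>\ell(\phi).\tag{2}$$
*Then there are $z_1,\dots,z_k\in(0,\bar y)$ with $\sum_i\phi(z_i)=\sum_i\phi(y_i)+\ell(\phi)$ for all $\phi\in V$.*

*Proof.* Let $z_i(\phi,s)$ be the solution at time $s$ of $\dot z=z(\bar y-z)\phi'(z)$ started at $y_i$. It stays in $(0,\bar y)$ and is continuous in $\phi$, and $\phi$ is nondecreasing along it. A solution started in $I$ reaches, in finite time, the end of $I$ at which $\phi$ is larger.

Fix an inner product on $V$, and define a continuous map $f_s:V\to V$ by
$$\langle f_s(\phi),\psi\rangle=\sum_i\big(\psi(z_i(\phi,s))-\psi(y_i)\big)-\ell(\psi).$$
The open sets $\{\phi:\langle f_s(\phi),\phi\rangle>0\}$ increase with $s$, and by (2) they cover the unit sphere. By compactness, one of them contains the sphere. For that $s$, Brouwer's theorem [10, Theorem A] gives a zero $\phi_0$ of $f_s$ in the unit ball. Take $z_i=z_i(\phi_0,s)$. ∎

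The third lemma collects what we use about regular sequences.

**Lemma 3.** *For a regular sequence, $\log(t_i/t_{i+1})\sim d_i$. There is $\alpha'>1$ such that, for all large $i$,*
$$t_j\le(i/j)^{\alpha'}t_i\quad(j\ge i),\qquad\quad\sum_{j>i}t_j\lesssim t_i/d_i.\tag{3}$$
*If $j\asymp i$, then $M(t_j/j^2)\asymp M(t_i/i^2)$. If also $\alpha<\infty$, then $t_j\asymp t_i$.*

*Proof.* The first claim holds because $0\le\log\frac{1+c_i}{1+c_{i+1}}\le c_i-c_{i+1}=o(d_i)$.

Choose $\theta<1$ and $\alpha'$ with $1<\alpha'<\theta\alpha$, and put $\omega_i=\theta id_i$. For large $i$ we have $\omega_i\ge\alpha'$, and $\log(t_k/t_{k+1})\ge\omega_i/k$ for all $k\ge i$. Hence $t_j\le(i/j)^{\omega_i}t_i$. Summing over $j$ gives $\sum_{j>i}t_j\le it_i/(\omega_i-1)$, which proves (3).

Now let $i\le j\le C_1i$. Then $\log(t_i/t_j)\le2C_1id_i$, which is bounded if $\alpha<\infty$. In all cases it gives an integer constant $C_2$ with $t_j/j^2\ge C_2^{-\omega_i}t_i/i^2$. The index $r=M(t_i/i^2)+1$ exceeds $i$, so $t_{C_2r}\le C_2^{-\omega_i}t_r<t_j/j^2$. Therefore $r-1\le M(t_j/j^2)<C_2r$. ∎

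The fourth lemma is the Bernstein inequality of Borwein and Erdélyi [11] for rational functions on the real line, applied to $u\mapsto R(u^2)$.

**Lemma 4** ([11]). *Let $R(t)=P(t)/\prod_j(1+t/\xi_j)$, where all $\xi_j>0$ and the degree of $P$ is at most the number of factors. If $|R|\le1$ on $[0,\infty)$, then*
$$t|R'(t)|\le\sum_j\frac{\sqrt{t\xi_j}}{t+\xi_j}\qquad(t>0).$$

The idea of the theorem is as follows. Accuracy $\epsilon$ amounts to matching about $J$ power sums, where $t_J^J\approx\epsilon$. A polynomial of degree comparable to $J$ can vanish at the $J$ largest odds. On the remaining interval $[0,t_J]$, it resolves detail near $0$ down to the scale $t_J/J^2$. Odds above that scale can therefore be counted, up to a constant factor, from the traffic. Odds well below it can be absorbed.

**Theorem 1.** *Let the cost sequence be regular with index $\alpha$. Let $J$ be the least positive integer with $t_J^J\le\epsilon$, and put $M_\epsilon=M(t_J/J^2)$. As $\epsilon\to0$:*

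*(a) $K(\epsilon)\asymp M_\epsilon$.*

*(b) If $\lambda=0$, then $N(\epsilon)\asymp M_\epsilon$.*

*(c) If $\lambda>0$ and $\alpha<\infty$, then $N(\epsilon)\asymp J^4/(M_\epsilon t_J^2)$.*

For admissible costs $c_i=c+Ai^{-\alpha}$, we have $t_i\asymp i^{-\alpha}$ and $J\sim L/\alpha$. Hence
$$K(\epsilon)\asymp L^{1+2/\alpha},\qquad\text{and}\qquad N(\epsilon)\asymp L^{(2\alpha-1)(1+2/\alpha)}\ \text{ if }\lambda>0.\tag{4}$$
For admissible costs $c_i=c+A\exp(-i^\beta)$ with $0<\beta<1$, we get $K(\epsilon)\asymp(\log(1/\epsilon))^{1/(1+\beta)}$.

*Proof.* Since $J\to\infty$ as $\epsilon\to0$, we may assume that $J$ is large.

***Lower bounds.*** Put $k=\lfloor J/20\rfloor$ and $g=t_k/k^2$, and define
$$\Phi(t)=\prod_{j=1}^{k-1}\Big(1-\frac{t}{t_k\sin^2(j\pi/k)}\Big),\qquad Q(t)=\Phi(t)\prod_{i\le k}\Big(1-\frac t{t_i}\Big).$$
The polynomial $\Phi$ is the Fejér kernel: $\Phi(t_k\sin^2\theta)=\big(\frac{\sin k\theta}{k\sin\theta}\big)^2$. Thus $0\le\Phi(t)\le g/t$ on $(0,t_k]$, and $-\Phi'(0)=(k^2-1)/(3t_k)$. It follows that $\kappa=-Q'(0)$ satisfies $1/4\le\kappa g\le1/2$. We claim that
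$$0\le Q(t_i)\le\frac1{1+\kappa t_i}\qquad\text{for all }i.\tag{5}$$
For $i\le k$ we have $Q(t_i)=0$. All zeros of $Q$ are at least $4g$, so $0\le Q(t)\le e^{-\kappa t}$ on $[0,4g]$. On $[4g,t_k]$ we have $0\le(1+\kappa t)Q(t)\le g/t+\kappa g<1$. This proves (5).

We use the test polynomials
$$\phi=1-(1+2\kappa t)Q^2,\qquad\psi=tQ.$$
Each of $1-\phi$, $\psi$ and $\psi^2$ is a product of at most $4k$ linear factors, each with $\|\cdot\|_D$-norm at most $1+D/g$. Since $t_k\le1/k$ by (3), we have $g\ge t_k^3$ and $1+D/g\le t_k^{-4}$. So $\phi$, $\psi$ and $\psi^2$ have norm at most $t_k^{-16k}$. Also, $\epsilon<t_{J-1}^{J-1}\le t_k^{20k-1}$.

Let $\nu=PB(\lambda',\mathbf y)$ be within $\epsilon$ of $\mu$. By Lemma 1(a), the functionals $\Lambda_\nu$ and $\Lambda_\mu$ differ by at most $t_k^{4k-1}\le g^2$ on each of these three polynomials.

Suppose that $\nu$ has $K$ Bernoulli terms. Since $\phi(0)=\phi'(0)=0$ and $\phi\le1$ on $[0,\infty)$, we have $\Lambda_\nu\phi\le K$. On the other hand, (5) gives $\phi(t_i)\ge(\kappa t_i/(1+\kappa t_i))^2$, which is at least $1/25$ when $t_i\ge g$. By Lemma 3,
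$$K\ge M(g)/25-g^2\gtrsim M_\epsilon.$$
This proves the lower bounds in (a) and (b).

For (c), suppose that $\nu$ has $n$ Bernoulli terms and $\lambda'=0$. By (5) and (3),
$$\Lambda_\mu\psi\ge\lambda,\qquad\Lambda_\mu\psi^2\le\sum_i\min(t_i,4g)^2\lesssim g^2M(g).$$
The Cauchy–Schwarz inequality gives $(\Lambda_\nu\psi)^2\le n\Lambda_\nu\psi^2$. Hence $n\gtrsim1/(g^2M(g))$, and by Lemma 3 this has order $J^4/(M_\epsilon t_J^2)$.

***Upper bounds.*** We verify the hypothesis of Lemma 2. Put $B=10^5$, $m=BJ$ and $d=d_m$. Since $d_i\to0$, we may assume $Bd\le1$. Define
$$h=\frac{t_{3m}}{J^2},\qquad h_0=\frac h{576},\qquad \xi_0=h,\qquad\xi_j=t_{m+jB}\quad(1\le j\le2J),$$
and let $W(t)=\prod_{j=0}^{2J}(1+t/\xi_j)^{-1}$.

Take a nonzero $\phi\in V$, and put $P=\phi'$ and $R=WP$. Condition (2) is unchanged by positive scaling, so we may assume that $\max_{[0,\infty)}|R|=1$. Let $t^*$ be a point where this maximum is attained.

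*Step 1: locating the maximum.* On $[0,t_m]$ we have $|P|\le1/W(t_m)$. For $t\ge t_m$, Chebyshev's bound on the growth of a polynomial outside an interval gives $|P(t)|\le(4t/t_m)^J/W(t_m)$. Since all $\xi_j\le t_m$, we also have $W(t)/W(t_m)\le(2t_m/t)^{2J}$. Thus $|R(t)|\le(16t_m/t)^J$, and so $t^*\le16t_m$.

*Step 2: an interval on which $\phi$ is steep.* The sum in Lemma 4 is at most $\sum_j\sqrt{t/\xi_j}\le3\sqrt{t/h}$.

For a second bound, note that $d_i\ge d/3$ for $m\le i\le3m$. Hence $\xi_j/\xi_{j+1}\ge e^{Bd/4}$ for $1\le j<2J$. The $j$th term of the sum is at most $\min(\sqrt{t/\xi_j},\sqrt{\xi_j/t})$, so the sum is at most $\frac12+2/(1-e^{-Bd/8})\le18/(Bd)$. Therefore
$$|R'(t)|\le\min\Big(\frac3{\sqrt{th}},\ \frac{18}{Bd\,t}\Big).\tag{6}$$

By (6), $R$ varies by at most $1/4$ on $[0,h_0]$. So $\tau=\max(t^*,h_0)$ satisfies $|R(\tau)|\ge3/4$ and $h_0\le\tau\le16t_m$. Set
$$\sigma=\tfrac1{72}\max\big(\sqrt{h/\tau},\,Bd\big)\le\tfrac13,\qquad I=[\tau,(1+\sigma)\tau].$$
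On $I$, (6) gives $|R'|\le1/(4\sigma\tau)$, and hence $|R|\ge1/2$. Since $W(t)\le h/t$,
$$|\phi'|\ge\frac\tau{2h}\quad\text{on }I.\tag{7}$$

*Step 3: the interval contains many odds.* Let $r=M(2\tau)$. By (3), $t_{\lfloor m/32\rfloor}\ge32t_m\ge2\tau$, so $r\ge m/33>J$. Consequently $I\subset(0,t_J)$ and $d_r\le33d$.

For $i\ge r$ we have $t_{i+1}<2\tau$, and so $t_i-t_{i+1}\le4\tau d_r$. The middle third of $I$ has length $\sigma\tau/3$. The ratio of this length to the gap bound is
$$\frac{\sigma}{12d_r}\ge\frac{B}{72\cdot12\cdot33}>2.$$
The middle third therefore contains at least $\sigma/(24d_r)$ of the $t_i$. By (7), at each of them $\phi$ is at least $(\sigma\tau/3)\cdot\tau/(2h)$ below $\max_I\phi$. Using $\sigma^2\gtrsim h/\tau$, then $t_r\le3\tau$ and (3), we obtain
$$\sum_{i:\,t_i\in I}\Big(\max_I\phi-\phi(t_i)\Big)\ \gtrsim\ \frac{\sigma^2\tau^2}{hd_r}\ \gtrsim\ \frac\tau{d_r}\ \gtrsim\ \Sigma(2\tau)\ \ge\ \Sigma(h_0).\tag{8}$$
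Thus the left side is at least $\eta\Sigma(h_0)$, where $\eta>0$ depends on neither $\phi$ nor $J$. All indices in this sum lie in $(J,M(h_0)]$.

*Step 4: the error to be absorbed.* The function $P(u^2)\prod_j(1-\mathrm iu/\sqrt{\xi_j})^{-2}$ is analytic in the upper half-plane and vanishes at infinity. On the real axis its modulus is $|R(u^2)|\le1$. The maximum principle gives
$$|P(t)|\le4(1+1/J)^{4J}<220\qquad\text{for complex }|t|\le h.$$
By Cauchy's estimate, $|P'|\le440/h$ on $[0,h/2]$.

Put $K_0=M(h_0)+1$ and $K=qK_0$, for a positive integer $q$. Define
$$\ell_1(\phi)=\sum_{i>K}\phi(t_i),\qquad\ell_2(\phi)=\lambda\phi'(0)-n\phi(\lambda/n).$$
The first functional is the effect of deleting the odds beyond the $K$th. The second is the effect of replacing the Poisson part by $n$ equal Bernoulli terms. By (3),
$$|\ell_1(\phi)|\le220\,q\sum_{i\ge K_0}t_{qi}\le220\,q^{1-\alpha'}\Sigma(h_0).$$
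Fix the constant $q$ so that this is less than $\eta\Sigma(h_0)/2$.

Take $n=\lceil C/(h\Sigma(h_0))\rceil$ with $C$ a large constant. Since $\Sigma(h_0)\to0$, we have $\lambda/n\le h/2$. Taylor's formula then gives
$$|\ell_2(\phi)|\le\frac{220\lambda^2}{nh}<\frac{\eta\Sigma(h_0)}2.$$

*Step 5: the approximating laws.* By (8), Lemma 2 applies to the points $t_{J+1},\dots,t_K$ with $\bar y=t_J$, both for $\ell=\ell_1$ and for $\ell=\ell_1+\ell_2$. Write $z_{J+1},\dots,z_K$ for the resulting points.

- For $\ell=\ell_1$, let $\nu$ have Poisson mean $\lambda$ and odds $t_1,\dots,t_J,z_{J+1},\dots,z_K$.
- For $\ell=\ell_1+\ell_2$, let $\nu$ have no Poisson part, and odds $t_1,\dots,t_J,z_{J+1},\dots,z_K$ together with $n$ copies of $\lambda/n$.

In both cases $\Delta_j=0$ for $j\le J$. All odds other than the common $t_1,\dots,t_J$ are at most $t_J$, so $|\Delta_j|\le s_1(\mu)t_J^{j-1}$ for $j>J$. Lemma 1(b) gives $d_V(\mu,\nu)=O(t_J^J/J)$, which is at most $\epsilon$ for large $J$.

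Since $t_{3m}/(3m)^2\le h_0\le t_J/J^2$, Lemma 3 gives $K\asymp M_\epsilon$. The first construction therefore proves (a). It also proves (b), because by Section I-C a law with no Poisson part and at least two, but finitely many, positive odds is the arrival law of an FMNE.

If $\alpha<\infty$, Lemma 3 gives $h\asymp t_J/J^2$ and $\Sigma(h_0)\ge K_0t_{2K_0}\gtrsim M_\epsilon h$. Hence $n\lesssim1/(M_\epsilon h^2)$. The same bound holds for $K$, because $M_\epsilon h\le s_1(\mu)$. The second construction uses $K+n$ transmitters, and so it proves (c). ∎

Theorem 1 limits what a receiver can learn about the size of the network. Suppose that the receiver sees the exact number of arrivals in $T$ independent slots. Let $n^*(T)$ be the largest $n$ for which some test distinguishes $\mu$ from all equilibria of all games with at most $n$ nodes, with both error probabilities at most $1/3$.

**Corollary 1.** *For identical costs, $n^*(T)\gtrsim\sqrt T$. For admissible costs $c_i=c+Ai^{-\alpha}$ with $A>0$, $\alpha>1$ and $\lambda>0$,*
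$$n^*(T)\asymp\Big(\frac{\log T}{\log\log T}\Big)^{(2\alpha-1)(1+2/\alpha)}.$$

*Proof.* For identical costs, the argument in the Example gives $N(\epsilon)\asymp1/\epsilon$. In view of this and (4), it suffices to show that $N(C/\sqrt T)-1\le n^*(T)<N(1/(2T))$ for some constant $C$.

If $d_V(\mu,\nu)\le1/(2T)$, the laws of $T$ slots are within distance $1/2$. The two error probabilities of any test then add up to at least $3/4$. This gives the upper bound.

For the lower bound, let $\mu_T$ be the empirical law, and decide for $\mu$ when $d_V(\mu_T,\mu)\le C/(2\sqrt T)$. Under $\mu$ we have $\mathbb E\,d_V(\mu_T,\mu)\le T^{-1/2}\sum_k\sqrt{\mu(k)}$. The sum is finite, so the error probability is $O(1/C)$.

If $d_V(\nu,\mu)>C/\sqrt T$, choose a set $E$ with $|\nu(E)-\mu(E)|>C/(2\sqrt T)$. A wrong decision under $\nu$ requires $|\mu_T(E)-\nu(E)|>C/(4\sqrt T)$. By Chebyshev's inequality this has probability at most $4/C^2$. Taking $C$ large completes the proof. ∎

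## III. Behavior of $K(\epsilon)$ for Arbitrary Costs

Without regularity, $K(\epsilon)$ can be much larger, and the worst case can be found exactly. For $\beta>0$ and $Z\sim Po(\beta)$, define
$$\Gamma(\beta)=\min\big\{\mathbb E|U(Z)|:\ U\text{ a real monic cubic with }\mathbb EU(Z)=0\big\}.$$
This is a distance to a finite-dimensional subspace, so it is attained and positive.

The function $\Gamma$ is nondecreasing. Indeed, write $Z=Z'+Z''$ with independent Poisson terms. If $U$ is optimal for $Z$, then $x\mapsto\mathbb EU(x+Z'')$ is a competitor for $Z'$, and Jensen's inequality applies.

**Theorem 2.** *Fix $c>0$ and put $b=\log(1+1/c)$. Let $K_{\max}(\epsilon)$ be the supremum of $K(\epsilon)$ over all admissible sequences with infimum $c$. Then*
$$K_{\max}(\epsilon)\sim\frac3{16}\sqrt{\frac{\Gamma(b)}\epsilon}\qquad(\epsilon\to0).$$

*Proof.* Let $E_K(\mu)$ be the infimum of the errors attainable with $K$ Bernoulli terms. It suffices to prove that $\sup_\mu E_K(\mu)\sim\frac9{256}\Gamma(b)K^{-2}$.

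We begin with an expansion. Let $\rho$ and $\nu$ be $PB$ laws depending on $K$, whose largest odds tend to $0$, and put $\Delta_j=s_j(\nu)-s_j(\rho)$. Suppose that $s_1(\rho)\to\beta>0$, and that $s_3(\rho),\Delta_1,\Delta_2,\Delta_3$ are all $O(K^{-2})$. Then $\rho\to Po(\beta)$ in $d_V$, and $\sum_{j\ge4}|\Delta_j|=o(K^{-2})$. With $Z\sim Po(\beta)$, Lemma 1(b) gives
$$d_V(\rho,\nu)=\mathbb E\Big|\sum_{j=1}^3(-1)^{j-1}\frac{\Delta_j}j\Big(\frac{Z(Z-1)\cdots(Z-j+1)}{\beta^j}-1\Big)\Big|+o(K^{-2}).\tag{9}$$
As $\Delta_1$ and $\Delta_2$ vary, the polynomial in (9) runs over all mean-zero cubics with leading coefficient $\Delta_3/(3\beta^3)$. So the least possible value of the expectation is $|\Delta_3|\Gamma(\beta)/(3\beta^3)$.

***Lower bound.*** Let $\mu$ have Poisson mean $1/K$ and $n=\lceil16K/9\rceil$ equal odds, chosen so that $\mu(0)=e^{-b}$. By Proposition 1, it is the limit for an admissible sequence with infimum $c$. Its power sums satisfy $s_j(\mu)\sim b^jn^{1-j}$.

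Suppose that $\nu$ has $K$ Bernoulli terms and $d_V(\mu,\nu)=O(K^{-2})$. By Lemma 1(a), $\Delta_1,\Delta_2,\Delta_3=O(K^{-2})$. In particular $s_3(\nu)\to0$, so the odds of $\nu$ tend to $0$. The power mean inequality $s_3(\nu)\ge s_2(\nu)^{3/2}K^{-1/2}$ yields
$$\Delta_3\ge\frac{b^3}{K^2}\Big(\big(\tfrac9{16}\big)^{3/2}-\big(\tfrac9{16}\big)^2-o(1)\Big)=\frac{b^3}{K^2}\Big(\frac{27}{256}-o(1)\Big).$$
Now (9) gives $d_V(\mu,\nu)\ge\big(\frac9{256}\Gamma(b)-o(1)\big)K^{-2}$.

***Upper bound.*** Take any sequence of limit laws $\mu=\mu_K$ with $\mu(0)=e^{-b}$. We may pass to subsequences freely.

Copy the $k=\lceil K^{3/4}\rceil$ largest odds into the approximation, and let $\rho$ be the law that remains after removing them from $\mu$. Convolution does not increase $d_V$, so it suffices to approximate $\rho$ with $K-k$ Bernoulli terms. Write $s_j=s_j(\rho)$. Since $s_1(\mu)=\mu(1)/\mu(0)\le e^b$, the odds of $\rho$ are $O(K^{-3/4})$. As $\rho(0)\ge e^{-b}$, it follows that $s_1\le b+o(1)$.

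If $s_2=0$, then $\rho$ is Poisson and there is nothing to prove. Otherwise define real numbers $x$ and $n$ by $s_2=nx^2$ and $s_3=nx^3$. Then $x$ is at most the largest of the odds of $\rho$, so $n\ge1$. The Cauchy–Schwarz inequality gives $nx\le s_1$. Put
$$r=\min(\lfloor n\rfloor,K-k),\qquad v=\sqrt{r/n}.$$
Let $\nu$ have $r$ odds equal to $y=x/v$, and Poisson mean $\lambda'=s_1-ry\ge nx(1-v)\ge0$. Then $\Delta_1=\Delta_2=0$, and
$$0\le\Delta_3=nx^3\Big(\frac1v-1\Big)=\frac{(nx)^3}{r^2}(v^3-v^4)\le\frac{27}{256}\frac{s_1^3}{r^2}.\tag{10}$$

If $r=\lfloor n\rfloor$, then $y\le\sqrt2x$ and $\Delta_3\le x^3=o(K^{-2})$. If $r=K-k$, then $y\le s_1/r$. In both cases all odds are $O(K^{-3/4})$, so $\sum_{j\ge4}|\Delta_j|=O(K^{-9/4})$.

Pass to a subsequence on which $K^2\Delta_3$ converges and $s_1\to\beta\le b$. If $K^2\Delta_3\to0$, Lemma 1(b) gives $d_V(\rho,\nu)=o(K^{-2})$.

Otherwise $r=K-k$ eventually, and (10) shows that $nx$, $v$ and $1-v$ stay bounded away from $0$. Hence $\lambda'$ stays bounded away from $0$, and $y\asymp1/K$. We can therefore give $\Delta_1$ and $\Delta_2$ any prescribed values of size $O(K^{-2})$, by changing $y$ by $O(K^{-2})$ and $\lambda'$ by $O(K^{-1})$. This changes $\Delta_3$ by only $O(K^{-3})$. Choosing the minimizing values in (9) and using (10), we obtain
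$$d_V(\rho,\nu)\le\Big(\frac9{256}\Gamma(\beta)+o(1)\Big)K^{-2}.$$
Since $\Gamma(\beta)\le\Gamma(b)$, the proof is complete. ∎

**Remark.** The extremal costs above depend on $\epsilon$, but the exponent $1/2$ cannot be lowered even for a fixed sequence. Let the odds take the value $y_k=2^{-k}/n_k$ with multiplicity $n_k$, where $n_1<n_2<\cdots$. Choose $\lambda>0$ so that $b=2$.

Put $Q=\prod_{j\le k}(1-t/y_j)$, $\kappa=-Q'(0)$ and $\phi=1-(1+2\kappa t)Q^2$. Then $\phi$ equals $1$ at $y_1,\dots,y_k$ and is nonnegative at the smaller odds. Moreover $\|\phi\|_D\le C_kn_k^3$, where $C_k\ge1$ depends only on $k$ and $n_1,\dots,n_{k-1}$.

As in Theorem 1, Lemma 1(a) gives $K(\epsilon_k)\ge n_k/2$ for $\epsilon_k=1/(2C_kn_k^2)$ and large $k$. Choosing $n_k\ge e^{C_k}$ at each stage gives $K(\epsilon_k)\ge\epsilon_k^{-1/2+o(1)}$.

## IV. Conclusion

We have studied how many transmitters must be modeled individually to describe the limiting fully-mixed traffic of a selfish network to accuracy $\epsilon$. For regular costs, the answer is, up to constant factors, the number of transmitters whose limiting odds are at least $t_J/J^2$. For power-law costs this number is polylogarithmic in $1/\epsilon$, and so is the size of the smallest finite network that imitates the limit. With identical costs, such a network needs of order $1/\epsilon$ nodes. Over all admissible costs with a given infimum, the worst-case number of Bernoulli terms is asymptotic to $\frac3{16}\sqrt{\Gamma(b)/\epsilon}$.

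Theorem 1 gives orders of magnitude and not leading constants. Its upper bounds are existence results, and we have not given an efficient method for computing the costs of the imitating network.
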